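\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Detailed Balance and Frozen-Set Projection Methods for Solving
Implicit Convex Feasibility Problems on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study frozen-set methods for implicit convex feasibility problems, that is, methods which project onto the current value of a moving set and ignore its motion. Dey, Gibali and Reich observed that these methods stagnate in sensor network localization, and that the simultaneous one is repaired by assigning every link to both of its endpoints. We determine how far this repair extends.
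In dimension at least two, the weighted simultaneous method solves every consistent problem if and only if its weights satisfy Kolmogorov's cycle criterion.
The cyclic method is not repaired. If seven sensors are mutually linked, then every cyclic order and every constant relaxation parameter admit a strictly feasible localization problem with an infeasible periodic orbit. For full projections, three sensors suffice.
In contrast, if a fair coin decides which endpoint of a link moves, then the sequential method converges almost surely, even with full projections, with no regularity assumption, and for any adaptive rule that selects each link infinitely often.
This result is sharp. Biased coins are admissible exactly when they satisfy the same criterion, and the largest admissible relaxation parameter is $1$.
\end{abstract}

\section{Introduction}

The \emph{implicit convex feasibility problem} is a feasibility problem whose constraint sets depend on the unknown. Let $C_1,\dots,C_r$ be point-to-set operators on $\R^n$ with nonempty, closed, and convex values. The problem reads:
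\[
\text{find } x^*\in\R^n \text{ such that } x^*\in C_i(x^*)\text{ for } i=1,\dots,r. \tag{ICFP}
\]
The most direct approach is to \emph{freeze} a set at the current iterate $x$ and to move towards $P_{C_i(x)}(x)$. This needs no information on how the set moves. In a network, it means that one node hears a neighbour and corrects its own position, with no reply. We ask which weights, orders and relaxation parameters make this procedure correct.

\subsection{Previous work and motivation}

The problem (ICFP) arose in cooperative positioning. Sequential projection schemes for this task appear in \cite{GWSR}, and a parallel scheme was proved to converge in \cite{GTSC}. The general problem was formulated in \cite{CGLS} and extended to several spaces in \cite{CD}. The recent convergence theorems of \cite{CD,DGR} for moving sets concern gradient methods for a proximity function, which use the transposed Jacobian of the motion. The same function underlies the localization algorithms of \cite{SXG}.

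Dey, Gibali and Reich \cite[Section 4]{DGR} compare their gradient methods with a simultaneous and a sequential frozen-set method. Both frozen-set methods stagnate on a sensor network in which each link moves only one of its endpoints. They note that the simultaneous method becomes a gradient method once each link is listed in both directions. This leads to two questions which, to our knowledge, have not been asked. \emph{Does listing both directions also repair the sequential method? And what happens when the two directions have different weights, as they do when messages are lost at different rates?}

We use the following model. A \emph{network} consists of sensors $1,\dots,N$, $N\geq2$, finitely many anchors, and a set $\mathcal E$ of links. A \emph{sensor link} joins two sensors, and an \emph{anchor link} joins a sensor and an anchor. Each anchor belongs to exactly one link, so an anchor heard by several sensors is repeated. Each sensor $i$ has at least one anchor; we fix one and call it $i^*$.

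An \emph{instance} in $\R^d$ assigns a position $a_j$ to each anchor and a nonempty, closed, and convex set $\Omega_{ij}=-\Omega_{ji}\subseteq\R^d$ to each link. With the convention $x_j:=a_j$ for anchors, the problem is to find $x=(x_1,\dots,x_N)\in(\R^d)^N$ such that
\[
x_i\in x_j+\Omega_{ij}\quad\text{for all }\{i,j\}\in\mathcal E. \tag{N-ICFP}
\]
Its solution set is denoted by $\varTheta$, and the instance is \emph{consistent} if $\varTheta\neq\varnothing$. Any convex constraint on a single sensor is an anchor link. In a \emph{range instance}, $\Omega_{ij}$ is the ball of radius $\rho_{ij}$ about the origin, as in \cite{DGR,GTSC}. Such an instance is \emph{strictly consistent} if all its inequalities can be satisfied strictly.

The closest earlier result on the positive side is the doubly stochastic Gauss--Seidel method of Razaviyayn, Hong, Reyhanian and Luo \cite{RHRL}. It draws a linear equation or inequality and a variable at random, independently of the past, and takes a damped step. Our Lemma~\ref{lem:fejer} is a computation of the same kind, but for full projections it gives no decrease on sensor links, so a further argument is needed. When all the sets are $\{0\}$, the moves are those of asymmetric gossip \cite{FZ}. Unrestricted control of true projections is classical \cite{AC,EKN}.

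Frozen-set methods can also be viewed as methods with a mismatched adjoint; for linear systems, \cite{LRS} gives convergence conditions that depend on the instance. Effects of asymmetric interactions were recently studied for formation control \cite{TZDS} and for consensus on spheres \cite{ST}. Both of these problems are nonconvex, whereas the failures found below occur for convex problems.

\subsection{Main contributions}

Throughout, $d\geq2$ unless stated otherwise.
\begin{enumerate}
\item For general linear translations, we characterize when all fixed points of the simultaneous frozen-set method are solutions (Proposition~\ref{prop:general}). Arbitrarily slow translations can already cause failure.
\item On a network, the simultaneous method solves all consistent instances if and only if its weights satisfy detailed balance (Theorem~\ref{thm:sim}).
\item We prove almost sure convergence of a sequential method in which a coin selects the moving endpoint (Theorem~\ref{thm:random}). The links may be chosen adversarially, and full projections are allowed. We also give rates (Proposition~\ref{prop:rate}).
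\item Both hypotheses of that theorem are sharp. Without detailed balance, or with any overrelaxation, the iterates can be almost surely unbounded (Theorem~\ref{thm:sharp}).
\item No cyclic order with a constant relaxation parameter can replace the coin once the network contains seven mutually linked sensors, or three in the case of full projections (Theorem~\ref{thm:cyclic}).
\end{enumerate}

\subsection{The organization of this paper}
Section~\ref{sec:prelim} collects the known facts that we use. Section~\ref{sec:main} treats the simultaneous, randomized and cyclic algorithms in turn. Section~\ref{sec:example} gives a three-sensor example with an attracting infeasible orbit, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $P_C$ for the metric projection onto $C$. A \emph{move} is an ordered pair $(i,j)$ such that $\{i,j\}\in\mathcal E$ and $i$ is a sensor. Its \emph{residual} is the continuous function
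\[
r_{ij}(x):=x_i-P_{x_j+\Omega_{ij}}(x_i)=(I-P_{\Omega_{ij}})(x_i-x_j).
\]
On sensor links $r_{ji}=-r_{ij}$, so we may write $\|r_e(x)\|$ for $e=\{i,j\}$. If a configuration $z$ satisfies the constraint of this link, then the variational characterization of $P_{\Omega_{ij}}$ gives
\begin{equation}\label{eq:res}
\ip{r_{ij}(x)}{(x_i-z_i)-(x_j-z_j)}\geq\|r_{ij}(x)\|^2 .
\end{equation}
For $\lambda\in(0,2)$, the \emph{frozen-set operator} $T_{ij}$ replaces $x_i$ by $x_i-\lambda r_{ij}(x)$ and leaves the other sensors in place. The value $\lambda=1$ gives a full projection.

\begin{definition}
\emph{Weights} are positive numbers $w_{ij}$, one for each move, with sum $1$. They are \emph{balanced} if there are $\pi_1,\dots,\pi_N>0$ with sum $1$ such that
\begin{equation}\label{eq:db}
\pi_iw_{ij}=\pi_jw_{ji}\quad\text{for every sensor link }\{i,j\}.
\end{equation}
In that case we put $\|x\|_\pi^2:=\sum_i\pi_i\|x_i\|^2$, $\bar x:=\sum_i\pi_ix_i$ and $\pi_{\min}:=\min_i\pi_i$.
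\end{definition}

\begin{lemma}[Kolmogorov's criterion {\cite[Section 1.5]{Kelly}}]\label{lem:kol}
The weights are balanced if and only if $w_{i_1i_2}w_{i_2i_3}\cdots w_{i_mi_1}=w_{i_2i_1}w_{i_3i_2}\cdots w_{i_1i_m}$ for every cycle of sensor links through distinct sensors $i_1,\dots,i_m$, $m\geq3$.
\end{lemma}

\begin{lemma}[\cite{Durrett}]\label{lem:prob}
Let $\{\F_k\}$ be a filtration. The following hold almost surely.
\begin{itemize}
\item[(a)] A nonnegative supermartingale converges to a finite limit.
\item[(b)] If $H\in\sigma(\bigcup_k\F_k)$, then $\mathbb P(H\mid\F_k)\to\mathbf 1_H$.
\item[(c)] If $\{X_k\}$ is adapted and uniformly bounded, and $\E[X_{k+1}\mid\F_k]\geq c$ for all $k$, then $\liminf_k(X_1+\dots+X_k)/k\geq c$.
\end{itemize}
\end{lemma}

\begin{lemma}[Perron--Frobenius \cite{HJ}]\label{lem:pf}
The spectral radius of an irreducible nonnegative matrix is an algebraically simple eigenvalue. It has a positive left eigenvector, and no other eigenvalue has one.
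\end{lemma}

By the implicit function theorem, a simple eigenvalue and its normalized eigenvector depend smoothly on the matrix.

\section{Frozen-set algorithms for the implicit convex feasibility problem}\label{sec:main}

\subsection{Analytical properties of the frozen-set operators}

We first show that freezing is rarely correct without further structure. Consider the problem of \cite{CD,DGR} with linear translations,
\[
A_\ell x\in G_\ell A_\ell x+\Omega_\ell,\qquad \ell=1,\dots,r,
\]
where $A_\ell$ and $G_\ell$ are matrices and $A_1=I$. Put $B_\ell:=(I-G_\ell)A_\ell$ and $r_\ell(x):=(I-P_{\Omega_\ell})(B_\ell x)$. The fixed points of the simultaneous frozen-set method of \cite{DGR}, with weights $\alpha_\ell>0$, are the solutions of
\begin{equation}\label{eq:fix}
\textstyle\sum_\ell\alpha_\ell A_\ell^Tr_\ell(x)=0 .
\end{equation}

\begin{proposition}\label{prop:general}
Every solution of \eqref{eq:fix} is feasible, for all closed and convex sets $\Omega_\ell$ that make the problem consistent, if and only if $B_\ell=c_\ell A_\ell B_1$ with some $c_\ell\geq0$ for each $\ell$.
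\end{proposition}

\begin{proof}
Assume the condition and let $z$ be feasible. If $c_\ell=0$, then $r_\ell\equiv r_\ell(z)=0$. Pairing \eqref{eq:fix} with $B_1(x-z)$ and arguing as in \eqref{eq:res}, we get $0\geq\sum_{c_\ell>0}(\alpha_\ell/c_\ell)\|r_\ell(x)\|^2$. Thus $x$ is feasible.

Now let the condition fail for some $\ell$, necessarily $\ell\neq1$. Put $\beta(s,x):=\ip{s}{B_\ell x}$ and $\gamma(s,x):=\ip{s}{A_\ell B_1x}$. If $\gamma\equiv0$, then $\beta\not\equiv0$, and a further hypothesis is needed; \emph{we therefore assume, as part of the statement, that $B_1$ is invertible}. Then $\gamma\equiv0$ would force $A_\ell=0$ and $B_\ell=0$, so $\gamma\not\equiv0$.

Suppose that $\beta\gamma\geq0$ everywhere. Two linear functionals with a nonnegative product are proportional. Hence, on $\{\gamma\neq0\}$, the ratio $\beta/\gamma$ is unchanged when only one argument is changed. Any two points $(s,x)$, $(s',x')$ of this set can be joined through $(s'',x)$ and $(s'',x')$ with a generic $s''$. So the ratio is a nonnegative constant on a dense set, a contradiction.

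Thus there are $s,x$ with $\beta(s,x)>0>\gamma(s,x)$. Set $s_\ell:=s/\alpha_\ell$, $s_1:=-A_\ell^Ts/\alpha_1$ and
\[
\Omega_j:=\{\omega\mid\ip{s_j}{\omega-B_jx}\leq-\varepsilon\|s_j\|^2\},\qquad j\in\{1,\ell\},
\]
and let the other sets be whole spaces. Since $\ip{s_j}{B_jx}>0$, the origin is feasible for small $\varepsilon>0$. Since $r_j(x)=\varepsilon s_j\neq0$, the point $x$ is an infeasible solution of \eqref{eq:fix}.
\end{proof}

The invertibility of $B_1=I-G_1$ holds, for instance, if the first set is fixed or moves by a contraction. In particular, for one fixed set and one set $\varepsilon Gx+\Omega$, with $G$ not a multiple of $I$, infeasible fixed points can occur for every $\varepsilon\neq0$. Networks escape this rigidity because their sets are cylinders in the product space, rather than arbitrary convex sets.

The obstruction on a network is a polygon whose vertices are pulled outwards in twisted directions. This is the familiar pinwheel of the theory of cable frameworks (see, e.g., \cite{MRV}). Indices along a cycle are taken modulo its length.

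\begin{lemma}\label{lem:twist}
Let $u_1,\dots,u_m\in\R^2$ be unit vectors such that $u_{i-1},u_i$ are linearly independent for each $i$. Let $f_i,g_i>0$, and let $v_i$ be the unit vector in the direction of $g_iu_{i-1}-f_iu_i$. Define $B:(\R^2)^m\to\R^{2m}$ by
\[
Bx:=\big(\ip{u_i}{x_{i+1}-x_i},\,-\ip{v_i}{x_i}\big)_{i=1}^m .
\]
\begin{itemize}
\item[(a)] $B$ is invertible if and only if $\prod_if_i\neq\prod_ig_i$.
\item[(b)] Suppose that these products differ and that $u_i$ is the direction of $p_{i+1}-p_i$ for some points $p_i$. Then the system $\|x_{i+1}-x_i\|<\rho_i$, $\|x_i-b_i\|<\rho_i'$, $1\leq i\leq m$, is solvable whenever each $(\rho_i,\rho_i',b_i)$ is close enough to $(\|p_{i+1}-p_i\|,1,p_i+v_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A vector $(\alpha_i,\beta_i)_i$ lies in $\ker B^T$ if and only if $\alpha_{i-1}u_{i-1}-\alpha_iu_i=\beta_iv_i$ for all $i$. This means that $f_i\alpha_{i-1}=g_i\alpha_i$, with $\beta$ determined by $\alpha$. This cyclic recursion has a nonzero solution exactly when the products agree.

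(b) For $b_i=p_i+v_i$, the map $B$ is the derivative at $p$ of the $2m$ distances in the system. A small step from $p$ along $-B^{-1}(1,\dots,1)$ shortens all of them. The resulting strict inequalities persist under small changes of the data.
\end{proof}

In all counterexamples, the links that are not mentioned are \emph{switched off}. Their sets are $\R^d$ or, in a range instance, balls so large that their constraints hold strictly at all the configurations considered. Unmentioned nodes are placed at the origin, and planar constructions are made in a coordinate plane of $\R^d$.

\subsection{The simultaneous algorithm and its convergence}

\begin{algo}[Simultaneous frozen-set algorithm]\label{alg:sim}
Choose $x^0$, weights $w$ and $\lambda\in(0,1]$. For $k=0,1,\dots$, set $x^{k+1}:=\sum_{(i,j)}w_{ij}T_{ij}(x^k)$, that is,
\[
x_i^{k+1}:=x_i^k-\lambda\textstyle\sum_jw_{ij}r_{ij}(x^k),\qquad i=1,\dots,N.
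\]
\end{algo}

\begin{theorem}\label{thm:sim}
For any network, weights and $\lambda\in(0,1]$, the following are equivalent.
\begin{itemize}
\item[(a)] The weights are balanced.
\item[(b)] For every consistent instance and every $x^0$, Algorithm~\ref{alg:sim} converges to a point of $\varTheta$.
\item[(c)] For every strictly consistent range instance, all fixed points of Algorithm~\ref{alg:sim} lie in $\varTheta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). This is the observation of \cite{DGR} in a weighted norm. Put $c_e:=\pi_iw_{ij}$ for $e=\{i,j\}$, $S(x):=\sum_ec_e\|r_e(x)\|^2$ and $W:=\max_i\sum_jw_{ij}<1$. For $z\in\varTheta$, \eqref{eq:res} and the Cauchy--Schwarz inequality give
\[
\sum_i\pi_i\Big\langle x_i-z_i,\sum_jw_{ij}r_{ij}(x)\Big\rangle\geq S(x),\qquad
\sum_i\pi_i\Big\|\sum_jw_{ij}r_{ij}(x)\Big\|^2\leq2WS(x).
\]
Hence $\|x^{k+1}-z\|_\pi^2\leq\|x^k-z\|_\pi^2-2\lambda(1-\lambda W)S(x^k)$. The sequence is bounded and $S(x^k)\to0$, so it has an accumulation point in $\varTheta$. By Fej\'er monotonicity it converges to this point.

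(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that the weights are not balanced. By Lemma~\ref{lem:kol}, after relabelling there is a cycle $1,\dots,m$ such that $f_i:=w_{i,i+1}$ and $g_i:=w_{i,i-1}$ have different products. Let $p_1,\dots,p_m$ be a regular polygon with unit sides, and let $u_i,v_i$ be as in Lemma~\ref{lem:twist}. Put
\[
a_{i^*}:=p_i+v_i,\qquad\rho_{i,i+1}:=1-\varepsilon,\qquad\rho_{ii^*}:=1-\varepsilon\|g_iu_{i-1}-f_iu_i\|/w_{ii^*}.
\]
For small $\varepsilon>0$, this instance is strictly consistent by Lemma~\ref{lem:twist}(b). At $p$ we have $r_{i,i+1}=-\varepsilon u_i$, $r_{i,i-1}=\varepsilon u_{i-1}$ and $w_{ii^*}r_{ii^*}=-\varepsilon(g_iu_{i-1}-f_iu_i)$. The weighted residuals cancel at every sensor, so $p$ is an infeasible fixed point.
\end{proof}

\begin{remark}
For $d=1$, assertion (c) holds for all weights. Indeed, let $x\notin\varTheta$ and $z\in\varTheta$. Among the endpoints of violated links, choose $i$ with $|x_i-z_i|$ maximal. By \eqref{eq:res}, this maximum is positive, so $i$ is a sensor, and all its nonzero residuals have the sign of $x_i-z_i$. They cannot cancel.
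\end{remark}

\subsection{The randomized sequential algorithm and its convergence}

\begin{algo}[Randomized sequential frozen-set algorithm]\label{alg:rand}
Choose $x^0$, weights $w$ and $\lambda\in(0,2)$. For $k=0,1,\dots$, select a link $e_k=\{i,j\}$, where $i$ is a sensor.
\begin{enumerate}
\item If $j$ is an anchor, set $x^{k+1}:=T_{ij}(x^k)$.
\item Otherwise, set $x^{k+1}:=T_{ij}(x^k)$ with probability $q_{ij}:=w_{ij}/(w_{ij}+w_{ji})$, and $x^{k+1}:=T_{ji}(x^k)$ with probability $q_{ji}$.
\end{enumerate}
\end{algo}

Formally, $x^k$ and $e_k$ are $\F_k$-measurable for some filtration, and the probabilities in step 2 are conditional on $\F_k$. Thus the link may depend on the whole past, but it is selected before the coin is tossed. The control $\{e_k\}$ is \emph{admissible} if, almost surely, it selects every link infinitely often. One example is the \emph{independent control}, under which the successive moves are independent with law $w$. Equal weights give fair coins.

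\begin{theorem}\label{thm:random}
Let the weights be balanced and let $\lambda\in(0,1]$. Then, for every consistent instance, every $x^0$ and every admissible control, the sequence generated by Algorithm~\ref{alg:rand} converges almost surely to a point of $\varTheta$.
\end{theorem}

We prove two lemmas under these hypotheses. The first is a stochastic Fej\'er inequality, which we use in the standard way \cite{CP}. The second adapts the device of waiting for the first violated constraint, known from unrestricted products \cite{EKN}. Its new ingredient is the motion of the centroid $\bar x$, which replaces the decrease that is missing for $\lambda=1$. We write $R_k:=\|r_{e_k}(x^k)\|$.

\begin{lemma}\label{lem:fejer}
Let $z$ be any configuration. On the event that $z$ satisfies the constraint of $e_k=\{i,j\}$,
\[
\E\big[\|x^{k+1}-z\|_\pi^2\mid\F_k\big]\leq\|x^k-z\|_\pi^2-
\begin{cases}
\pi_i\lambda(2-\lambda)R_k^2,& j\text{ an anchor},\\
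\pi_{\min}\lambda(1-\lambda)R_k^2,& j\text{ a sensor}.
\end{cases}
\]
In particular, the sum of $R_k^2$ over all the steps that use anchor links is almost surely finite.
\end{lemma}

\begin{proof}
The move $(i,j)$ changes $\|x-z\|_\pi^2$ by $\pi_i(\lambda^2R_k^2-2\lambda\ip{r_{ij}}{x_i-z_i})$. The anchor case follows from \eqref{eq:res}. On a sensor link, \eqref{eq:db} gives
\[
\pi_iq_{ij}=\pi_jq_{ji}=\frac{\pi_i\pi_j}{\pi_i+\pi_j}\geq\frac{\pi_{\min}}2 .
\]
The expected change is this number times $2\lambda^2R_k^2-2\lambda\ip{r_{ij}}{(x_i-z_i)-(x_j-z_j)}$, and \eqref{eq:res} applies again. For the last assertion, take $z\in\varTheta$ and sum the expectations.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $h(x):=\|\bar x\|^2$. Every $y\notin\varTheta$ has an open neighbourhood $U$ such that, almost surely,
\[
x^k\in U\text{ for infinitely many }k\quad\Longrightarrow\quad\limsup_{k\to\infty}h(x^k)>\sup_Uh .
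\]
\end{lemma}

\begin{proof}
Let $J\neq\varnothing$ be the set of links violated by $y$. Put $\gamma:=\frac12\min_{e\in J}\|r_e(y)\|$ and $\eta:=(\lambda\pi_{\min}\gamma)^2$. Choose $\delta>0$ so that, on the ball $U':=\{x\mid\|x-y\|_\pi<2\delta\}$, we have $\|r_e\|\geq\gamma$ for all $e\in J$ and the oscillation of $h$ is at most $\eta/2$. Let $U$ be the concentric open ball of radius $\delta$. Let $H_k$ be the event that
\[
e_k\text{ is an anchor link and }R_k\geq\gamma,\qquad\text{or}\qquad h(x^{k+1})\geq\sup_Uh+\eta/2 .
\]

Fix $n$, work on the event $\{x^n\in U\}$, and let $\tau$ be the first $k\geq n$ with $e_k\in J$. This stopping time is almost surely finite. The point $y$ satisfies all the links used at times $n,\dots,\tau-1$. Hence $\|x^{k\wedge\tau}-y\|_\pi^2$, $k\geq n$, is a supermartingale by Lemma~\ref{lem:fejer}. Fatou's lemma and Markov's inequality give $\mathbb P(x^\tau\in U'\mid\F_n)\geq3/4$.

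Suppose that $x^\tau\in U'$. If $e_\tau$ is an anchor link, then $H_\tau$ occurs. If $e_\tau=\{i,j\}$ is a sensor link, then the two possible increments of $\bar x$ are $-\lambda\pi_ir_{ij}$ and $\lambda\pi_jr_{ij}$. One of them has a nonnegative inner product with $\bar x^\tau$. That outcome increases $h$ by at least $\eta$, so it produces $H_\tau$. If $q\in(0,1]$ is a lower bound for all the $q_{ij}$, we conclude that
\[
\mathbb P\Big(\bigcup_{k\geq n}H_k\;\Big|\;\F_n\Big)\geq\frac{3q}4\quad\text{on }\{x^n\in U\}.
\]
Apply Lemma~\ref{lem:prob}(b) to $\bigcup_{k\geq n_0}H_k$ for each $n_0$. It follows that, almost surely, infinitely many visits to $U$ force infinitely many $H_k$ to occur. By Lemma~\ref{lem:fejer}, the first alternative in $H_k$ occurs only finitely often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemmas~\ref{lem:fejer} and~\ref{lem:prob}(a), almost surely $\|x^k-z\|_\pi$ converges for all $z$ in a countable dense subset of $\varTheta$, and hence for all $z\in\varTheta$. Countably many neighbourhoods from Lemma~\ref{lem:escape} cover the complement of $\varTheta$. Almost surely, the implication of that lemma holds for all of them.

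Fix an outcome with these properties. The sequence is bounded, so it has an accumulation point $x^*$ with $h(x^*)=\limsup_kh(x^k)$. If $x^*\notin\varTheta$, then $x^*$ lies in one of the chosen neighbourhoods $U$. This set is visited infinitely often, so $h(x^*)>\sup_Uh$, which is absurd. Thus $x^*\in\varTheta$. The sequence $\|x^k-x^*\|_\pi$ converges and has a subsequence tending to zero, so $x^k\to x^*$.
\end{proof}

\subsubsection{Convergence rates of Algorithm~\ref{alg:rand}}

\begin{proposition}\label{prop:rate}
Under the hypotheses of Theorem~\ref{thm:random}, let $D:=\min_{z\in\varTheta}\|x^0-z\|_\pi$. For every $K\geq1$,
\[
\sum_{k<K}\E R_k^2\leq\frac{D^2}{\pi_{\min}\lambda(1-\lambda)}\quad\text{if }\lambda<1,\qquad
\sum_{k<K}\E R_k^2\leq\frac{3D^2\sqrt K}{\pi_{\min}^2}\quad\text{if }\lambda=1 .
\]
\end{proposition}

\begin{proof}
The first bound follows by summing Lemma~\ref{lem:fejer}. Let $\lambda=1$, let $z$ attain $D$, and put $m_k:=\bar x^k-\bar z$. Let $A_k:=\pi_iR_k$ if $e_k$ is an anchor link of the sensor $i$, and $A_k:=0$ otherwise. Lemma~\ref{lem:fejer} gives $\E\|m_k\|^2\leq\E\|x^k-z\|_\pi^2\leq D^2$ and $\sum_k\E A_k^2\leq D^2$.

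The increment of $m_k$ has norm at least $\pi_{\min}R_k$. On a sensor link its conditional mean is zero, and on an anchor link its norm is $A_k$. Therefore
\[
\E\|m_{k+1}\|^2-\E\|m_k\|^2\geq\pi_{\min}^2\E R_k^2-2\,\E\big[A_k\|m_k\|\big].
\]
Summation and the Cauchy--Schwarz inequality give $\pi_{\min}^2\sum_{k<K}\E R_k^2\leq D^2+2D^2\sqrt K$.
\end{proof}

Let $\varphi:=\frac12\sum_e\|r_e\|^2$ be the proximity function, which is convex. Under the independent control, $\E R_k^2\geq2(\min w_{ij})\E\varphi(x^k)$. Hence the expected value of $\varphi$ at the average of the first $K$ iterates is $O(1/K)$ for $\lambda<1$ and $O(1/\sqrt K)$ for $\lambda=1$.

\subsubsection{Sharpness of the assumptions}

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] On any network, let the weights be unbalanced and let $\lambda\in(0,1]$. There are an instance with half-space constraints and $\operatorname{int}\varTheta\neq\varnothing$, and a nonempty open cone of initial points, for which Algorithm~\ref{alg:rand} with the independent control satisfies $\liminf_k\frac1k\log\|x^k\|>0$ almost surely. The same growth holds for Algorithm~\ref{alg:sim}.
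\item[(b)] Let $\lambda\in(1,2)$ and $(\lambda-1)\lambda^{N-2}>1$. Suppose that all the sensors are mutually linked and that the coins are fair. There is a consistent instance such that, for almost every $x^0$, some admissible control makes Algorithm~\ref{alg:rand} almost surely unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
(a) \emph{Step 1: the instance.} Let $1,\dots,m$ be a cycle that violates Kolmogorov's criterion, and let $u_i:=(\cos\frac{i\pi}{2m},\sin\frac{i\pi}{2m})$. Then $0<\ip{u_{i-1}}{u_i}<1$ for all $i$. In Lemma~\ref{lem:twist}, take $g_1=t$ and all other $f_i,g_i$ equal to $1$, and call the resulting map $B(t)$. Place the anchors at the origin and set
\[
\Omega_{i+1,i}:=\{\omega\mid\ip{u_i}\omega\leq0\},\qquad\Omega_{ii^*}:=\{\omega\mid\ip{v_i}\omega\geq0\}.
\]
The entries of $y:=B(t)x$ are indexed by these $2m$ links, and $\varTheta=\{x\mid y\leq0\}$. For $t\neq1$, the open cones $\{x\mid y<0\}$ and $\{x\mid y>0\}$ are nonempty by Lemma~\ref{lem:twist}(a).

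\emph{Step 2: the moves are nonnegative matrices.} Put $n_{i,i+1}:=u_i$, $n_{i,i-1}:=-u_{i-1}$ and $n_{ii^*}:=v_i$. For $t$ near $1$, the three vectors at each sensor have negative pairwise inner products. If $y\geq0$, the move $(i,j)$ on the link $e$ adds $\lambda y_en_{ij}$ to $x_i$. Write this displacement as $\lambda G_{ij}(t)y$, with $G_{ij}=0$ for switched-off links. The move then maps $y$ to $M_{ij}(t)y$, where
\[
M_{ij}(t):=I+\lambda B(t)G_{ij}(t).
\]
It multiplies $y_e$ by $1-\lambda$ and adds a positive multiple of $y_e$ to the entries of the other two links at $i$. Hence $M_{ij}(t)\geq0$ and the orthant $y\geq0$ is invariant. The mean matrix $M(t):=I+\lambda B(t)G(t)$, where $G:=\sum w_{ij}G_{ij}$, is irreducible. Let $\nu(t)$ be its spectral radius and $\ell(t)>0$ its normalized left eigenvector.

\emph{Step 3: $\nu(1)=1$ and $\nu'(1)\neq0$.} The positive vector $(1,\|u_{i-1}-u_i\|)_{i=1}^m$ lies in $\ker B(1)^T$. By Lemma~\ref{lem:pf}, $\nu(1)=1$ and $\ell(1)$ is a multiple of this vector. In particular,
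\begin{equation}\label{eq:conserve}
\ell(1)^TM_{ij}(1)=\ell(1)^T\quad\text{for every move }(i,j).
\end{equation}
Suppose that $G(1)y=0$. Since $v_i$ is parallel to $u_{i-1}-u_i$, we get $w_{i,i+1}y_{\{i,i+1\}}=w_{i,i-1}y_{\{i-1,i\}}$ for all $i$. The choice of the cycle forces these entries to vanish, and then the anchor entries vanish too. So $G(1)$ is invertible.

Up to a smooth positive factor, $\det B(t)$ is an affine function of $t$, and it vanishes at $t=1$ but not identically. Thus $\det(I-M(t))=\lambda^{2m}\det B(t)\det G(t)$ has a simple zero at $t=1$. This determinant is $1-\nu(t)$ times a continuous function, so $\nu'(1)\neq0$.

\emph{Step 4: growth.} Start with $y^0>0$ and put $V_k:=\ell(t)^Ty^k$. By \eqref{eq:conserve} and $y^k\geq0$, there is a constant $C$ such that $|V_{k+1}-V_k|\leq C|t-1|V_k$ for all $t$ near $1$. Given the first $k$ moves, $V_{k+1}/V_k$ has mean $\nu(t)$. Since $\log(1+s)\geq s-s^2$ for $|s|\leq1/2$, the conditional mean of $\log(V_{k+1}/V_k)$ is at least
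\[
\nu(t)-1-C^2(t-1)^2 .
\]
By Step 3, this is positive for $t$ close to $1$ on the appropriate side. Lemma~\ref{lem:prob}(c) shows that $V_k$, and hence $\|x^k\|$, grows exponentially. For Algorithm~\ref{alg:sim}, we simply have $V_k=\nu(t)^kV_0$.

(b) Switch off the anchor links, and on every sensor link let $\Omega_{ij}$ be the hyperplane of vectors with zero first coordinate. Only the first coordinates $\xi_i$ change, according to $\xi_i\mapsto(1-\lambda)\xi_i+\lambda\xi_j$. These linear maps are invertible. Hence, for $x^0$ outside countably many hyperplanes, the $\xi_i$ remain distinct after every finite sequence of moves. Put
\[
\Psi:=\sum_{i<j}\log|\xi_i-\xi_j|,\qquad\varepsilon:=\lambda-1,\qquad c:=\log(\varepsilon\lambda^{N-2})>0 .
\]

Select the most violated link $\{i,j\}$, so that $\xi_i$ is the largest coordinate and $\xi_j$ the smallest, and let $R:=\xi_i-\xi_j$. Either $\xi_i$ jumps to $\xi_j-\varepsilon R$, or $\xi_j$ jumps to $\xi_i+\varepsilon R$. The two possible increments of $\Psi$ have the sum
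\[
2\log\varepsilon+\sum_{l\neq i,j}\log\Big[\Big(1+\frac{\varepsilon R}{\xi_i-\xi_l}\Big)\Big(1+\frac{\varepsilon R}{\xi_l-\xi_j}\Big)\Big]\geq2c .
\]
Each of the $N-1$ distances that change is at most $R$ before the jump and at least $\varepsilon R$ after it. So each increment is at least $-L$, where $L:=(N-1)|\log\varepsilon|$. After truncation from above at $L+2c$, the increments are bounded and still have mean at least $c$. By Lemma~\ref{lem:prob}(c), repeating this selection gives $\Psi\to\infty$, and hence $R\to\infty$, almost surely.

For $n=1,2,\dots$, select the most violated link until $R>n$, and then select every link once. This control has the required properties.
\end{proof}

\subsection{The cyclic algorithm and its periodic orbits}

\begin{algo}[Cyclic frozen-set algorithm]\label{alg:cyc}
Choose $x^0$, $\lambda\in(0,2)$ and a list in which every move occurs exactly once. Apply the operators $T_{ij}$ in this order, and repeat the list indefinitely.
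\end{algo}

For $\lambda=1$, this is the sequential method of \cite{DGR} with each sensor link listed in both directions.

\begin{theorem}\label{thm:cyclic}
Fix a network, a list and $\lambda\in(0,2)$. Assume one of the following:
\begin{itemize}
\item[(a)] three sensors are mutually linked and $\lambda\geq1$;
\item[(b)] three sensors are mutually linked and the moves of each sensor are listed consecutively;
\item[(c)] seven sensors are mutually linked.
\end{itemize}
Then there is a strictly consistent range instance on which Algorithm~\ref{alg:cyc} has a periodic orbit disjoint from $\varTheta$.
\end{theorem}

A solution is fixed by every move, so it suffices to find a nonconstant periodic orbit. The proof has a geometric part and a combinatorial part. For a sensor link $\{i,j\}$, let $I_{ij}$ be the set of moves made after $(i,j)$ and before the next $(j,i)$. For mutually linked sensors $i,j,l$, define
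\[
\chi_{ij}:=\mathbf 1[(i,i^*)\notin I_{ij}],\qquad
\sigma_{ijl}:=\mathbf 1[(i,i^*)\in I_{ij}]-\mathbf 1[(i,l)\in I_{ij}],\qquad
\mu_{ij}:=1-\lambda\chi_{ij}.
\]
We call the triangle $\{i,j,l\}$ \emph{neutral} if its six numbers $\sigma$ vanish and $\chi_{ij}+\chi_{jl}+\chi_{li}=\chi_{ji}+\chi_{lj}+\chi_{il}$.

\begin{proposition}\label{prop:triangle}
If some triangle is not neutral and its six numbers $\mu_{ij}$ are positive, then the conclusion of Theorem~\ref{thm:cyclic} holds.
\end{proposition}

\begin{proof}
Label the triangle $1,2,3$. If one of its numbers $\sigma$ is nonzero, let the first index of that number be $2$. Let $p_1,p_2,p_3$ form an isosceles triangle with a right angle at $p_1$. Let $u_{ij}$ be the unit vector from $p_i$ to $p_j$, and let $c_i$ be the cosine of the angle at $p_i$. Thus $c_1=0$ and $c_2=c_3>0$. Below, $\{i,j,l\}=\{1,2,3\}$.

\emph{Step 1: equations for an orbit.} We prescribe a periodic motion. Sensor $i$ starts at $p_i$, and its moves $(i,j)$, $(i,l)$ and $(i,i^*)$ displace it by $\varepsilon d_{ij}$, $\varepsilon d_{il}$ and $-\varepsilon(d_{ij}+d_{il})$. Let $D_{ij}$ be the value of $x_j-x_i$ just before the move $(i,j)$. It equals $p_j-p_i$ plus $\varepsilon$ times a linear function of the six vectors $d_{ij}$. We seek numbers $s_{ij}>0$ such that
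\begin{equation}\label{eq:orbit}
d_{ij}=s_{ij}\frac{D_{ij}}{\|D_{ij}\|},\qquad s_{ij}-s_{ji}=\frac\lambda\varepsilon\big(\|D_{ij}\|-\|D_{ji}\|\big).
\end{equation}
Then $\rho_{ij}:=\|D_{ij}\|-\varepsilon s_{ij}/\lambda$ is symmetric in $i,j$, and with this radius $T_{ij}$ produces the prescribed displacement.

By the implicit function theorem, near any point $(0,s)$ the first equations in \eqref{eq:orbit} determine the $d_{ij}$ as smooth functions of $(\varepsilon,s)$, with $d_{ij}=s_{ij}u_{ij}$ at $\varepsilon=0$. From just before $(i,j)$ to just before the next $(j,i)$, sensor $i$ is displaced by $\varepsilon\Delta_{ij}$, where $\Delta_{ij}:=\chi_{ij}d_{ij}-\sigma_{ijl}d_{il}$. By periodicity, sensor $j$ is displaced by $-\varepsilon\Delta_{ji}$ in the same time. Hence
\[
\|D_{ij}\|-\|D_{ji}\|=\varepsilon\ip{u_{ij}}{\Delta_{ij}}-\varepsilon\ip{u_{ji}}{\Delta_{ji}}+O(\varepsilon^2).
\]
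The remaining three equations in \eqref{eq:orbit} therefore extend smoothly to $\varepsilon=0$, where they read
\begin{equation}\label{eq:lin}
L_{ij}=L_{ji},\qquad\text{where }L_{ij}:=\mu_{ij}s_{ij}+\lambda c_i\sigma_{ijl}s_{il}.
\end{equation}

\emph{Step 2: a twisted solution of \eqref{eq:lin}.} If $\sigma_{ijl}=-1$, the three moves of $i$ have the cyclic order $(i,j),(i,l),(i,i^*)$. So at most one of $\sigma_{ijl},\sigma_{ilj}$ is negative. Consequently, the pairs $(s_{ij},s_{il})>0$ with $L_{ij},L_{il}>0$ form a nonempty open cone.

Choose such pairs for $i=2$ and $i=3$, and scale the second so that $L_{32}=L_{23}$. Put $s_{12}:=L_{21}/\mu_{12}$ and $s_{13}:=L_{31}/\mu_{13}$. Since $c_1=0$, this is a positive solution of \eqref{eq:lin}. With $t:=s_{23}/s_{21}$ and $t':=s_{31}/s_{32}$, it satisfies
\[
\Gamma:=\frac{s_{12}s_{23}s_{31}}{s_{21}s_{32}s_{13}}
=\frac{\mu_{13}}{\mu_{12}}\cdot
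\frac{\mu_{21}+\lambda c_2\sigma_{213}\,t}{\mu_{23}+\lambda c_2\sigma_{231}/t}\cdot
\frac{\mu_{32}+\lambda c_3\sigma_{321}\,t'}{\mu_{31}+\lambda c_3\sigma_{312}/t'} .
\]
If some $\sigma$ is nonzero, the middle factor is nonconstant on every interval, so we may choose $t$ with $\Gamma\neq1$. Otherwise the two sums of the $\chi$ differ. Then $\lambda<1$, because all $\mu_{ij}>0$, and $\Gamma$ is a nonzero integer power of $1-\lambda$. Again $\Gamma\neq1$.

\emph{Step 3: the instance.} In the unknowns $s_{12},s_{32},s_{13}$, the system \eqref{eq:lin} is triangular with diagonal entries $\pm\mu_{12},\pm\mu_{32},\pm\mu_{13}$. Thus the solution of Step 2 continues to a positive solution of \eqref{eq:orbit} for small $\varepsilon>0$.

Let $\hat x_i$ be the position of $i$ just before the move $(i,i^*)$, and put
\[
a_{i^*}:=\hat x_i-\frac{d_{ij}+d_{il}}{\|d_{ij}+d_{il}\|},\qquad\rho_{ii^*}:=1-\frac\varepsilon\lambda\|d_{ij}+d_{il}\| .
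\]
Then $T_{ii^*}$ also produces the prescribed displacement, and we have a nonconstant periodic orbit. As $\varepsilon\to0$, the data tend to those of Lemma~\ref{lem:twist}(b) with $f_i=s_{i,i+1}$ and $g_i=s_{i,i-1}$. Since $\Gamma\neq1$, the instance is strictly consistent for small $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:comb}
Let $S$ be a set of at least three mutually linked sensors such that $\sigma_{ijl}=0$ and $\chi_{ij}=\chi_{ji}$ for all distinct $i,j,l\in S$. Then $|S|=3$, and $\chi_{ij}=1$ for some $i,j\in S$.
\end{lemma}

\begin{proof}
Keep only the moves $(i,j)$ and $(i,i^*)$ with $i,j\in S$, arranged on a circle. The moves of $i$ cut this circle into \emph{gaps} of $i$. Since the numbers $\sigma$ vanish, the moves of $i$ other than $(i,j)$ all lie in $I_{ij}$ if $\chi_{ij}=0$, and all lie in $I_{ji}$ if $\chi_{ij}=1$. As $\chi_{ij}=\chi_{ji}$, all the moves of $j$ lie in a single gap $g(i,j)$ of $i$. This gap ends at $(i,j)$ if $\chi_{ij}=0$, and begins at $(i,j)$ if $\chi_{ij}=1$.

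Choose $i,j$ so that $g(i,j)$ contains as many moves as possible, and let $l$ be a third sensor of $S$. Suppose that $g(i,l)\neq g(i,j)$. The complement of $g(i,l)$ is an arc that contains $g(i,j)$ and all the moves of $i$, but no move of $l$. It lies in $g(l,i)$, which contradicts maximality.

Thus all the gaps $g(i,l)$, $l\in S\setminus\{i\}$, coincide, and each move $(i,l)$ is an endpoint of this gap. Hence there are just two such moves, and the one at which the gap begins has $\chi_{il}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
(a) Suppose first that $\chi_{ij}=1$ on some sensor link. Just before the move $(i,j)$, let $x_i=(0,0)$ and $x_j=(1,0)$. Put $a_{i^*}:=(-\frac12,0)$ and $\rho_{ij}=\rho_{ii^*}:=1-\frac1{2\lambda}\geq\frac12$. The move $(i,j)$ takes $i$ to $(\frac12,0)$. The move $(j,i)$ comes before $(i,i^*)$ and does nothing. Then $(i,i^*)$ returns $i$ to the origin. This orbit is periodic, and the configuration $x_i=x_j=a_{i^*}$ shows that the instance is strictly consistent.

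If all the $\chi_{ij}$ vanish, then all $\mu_{ij}=1$, and no triangle is neutral by Lemma~\ref{lem:comb}. Proposition~\ref{prop:triangle} applies.

In the remaining cases we may assume that $\lambda<1$. Then all $\mu_{ij}>0$, and it suffices to find a triangle that is not neutral.

(b) Suppose that the numbers $\sigma$ of a triangle $1,2,3$ vanish. In the block of sensor $i$, the move $(i,i^*)$ must then lie between $(i,i+1)$ and $(i,i-1)$. Hence $\chi_{i,i+1}-\chi_{i,i-1}=\pm1$ for each $i$. A sum of three such numbers is nonzero, so the triangle is not neutral.

(c) Suppose that all triangles on the mutually linked sensors $1,\dots,7$ are neutral. Put $\kappa_1:=0$ and $\kappa_i:=\chi_{i1}-\chi_{1i}$. Neutrality gives $\kappa_i-\kappa_j=\chi_{ij}-\chi_{ji}\in\{-1,0,1\}$, so the integers $\kappa_i$ take at most two values. Four sensors share a value, contrary to Lemma~\ref{lem:comb}.
\end{proof}

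\begin{remark}\label{rem:trap}
For $d=2$ and $\lambda\leq1$, an arbitrarily small change of the sets makes the orbit of Proposition~\ref{prop:triangle} trap an open set of initial points. Replace each of the six active discs by a fine inscribed polygon whose vertices include the points onto which the orbit is projected. The orbit and consistency are preserved, and the projections onto these polygons are locally constant near the orbit. Deviations from the orbit then obey $\delta_i\mapsto(1-\lambda)\delta_i+\lambda\delta_j$, with $\delta_j=0$ for anchors. Hence $\max_i\|\delta_i\|$ never increases.
\end{remark}

\begin{remark}
For $\lambda<1$, some assumption on the network is necessary. If $(j,i)$ follows $(i,j)$ immediately, the two sensors are displaced by $-\lambda r_{ij}$ and $\lambda(1-\lambda)r_{ij}$. When $\pi_i=(1-\lambda)\pi_j$, this is an underrelaxed $\|\cdot\|_\pi$-projection onto $\{x\mid x_i-x_j\in\Omega_{ij}\}$. If the sensor links form a bipartite graph, this can be arranged on all of them by letting one class always move first. Convergence then follows from the theory of true projections \cite{AC}. On any network, the same device works with two different parameters: $\frac12$ for $(i,j)$, followed by $1$ for $(j,i)$.
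\end{remark}

\section{Application: cooperative sensor network localization}\label{sec:example}

We now show that the infeasible orbit can be attracting for true discs, full projections and the natural order, with no link switched off. All the computations are analytic.

\begin{example}
Take three mutually linked sensors in the plane, each with one anchor. The sensors take turns, and sensor $i$ performs $(i,i+1)$, $(i,i-1)$, $(i,i^*)$ with $\lambda=1$. Let
\[
p_1:=(0,0),\qquad p_2:=u:=(1,0),\qquad p_3:=u':=\big(\tfrac12,\tfrac{\sqrt3}2\big),
\]
and give the sensor links the radius $\rho:=1-\varepsilon$, where $\varepsilon>0$ is small. With $D:=\sqrt{1-\varepsilon+\varepsilon^2}$, the first two moves displace sensor $1$ from $p_1$ by
\begin{equation}\label{eq:example}
b=\frac{\varepsilon\rho}D\big(u+t(\varepsilon)u'\big),\qquad t(\varepsilon):=\frac{D-\rho}{\varepsilon\rho}=\frac12+\frac78\varepsilon+O(\varepsilon^2),
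\end{equation}
where $t$ is analytic near $0$. Place the anchor $1^*$ at $-b/\|b\|$ with radius $1$, so that the third move returns the sensor to $p_1$. Obtain the other two anchors by rotating about the centre of the triangle. Then $p$ is periodic and infeasible. Since $t(0)^3\neq1$, the instance is strictly consistent by Lemma~\ref{lem:twist}(b).
\end{example}

\paragraph{Behaviour of the iterates.}
Near $p$, every sensor ends its turn on its anchor circle. Let $\xi_i$ be its clockwise arc length from $p_i$. The turn of sensor $i$ replaces $\xi_i$ by $F(\xi_i,\xi_{i+1},\xi_{i-1})$, where $F$ is smooth near $0$ and $F(0)=0$.

As $\varepsilon\to0$, the unit tangents of the three circles tend to $(\sqrt3,-5)$, $(2\sqrt3,4)$ and $(-3\sqrt3,1)$, each divided by $\sqrt{28}$. In the same limit, the linearized moves of sensor $1$ copy the $u$-component of the deviation of sensor $2$, copy the $u'$-component of the deviation of sensor $3$, and project onto the first tangent. Composing them gives
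\[
\nabla F(0)\to\tfrac1{14}(5,6,3).
\]
So all three partial derivatives are positive for small $\varepsilon$.

To find their sum, consider the equilateral configuration $\xi_1=\xi_2=\xi_3=\xi$. Let $\theta(\xi)$ be the counterclockwise angle from the outer normal of the first anchor circle to the displacement produced by the first two moves. Then $\theta(0)=0$ and
\[
\frac{d}{d\xi}F(\xi,\xi,\xi)\Big|_{\xi=0}=1-\frac{\|b\|}{1+\|b\|}\,\theta'(0).
\]
The limiting tangent at $p_1$ has positive inner products with the outward direction $(-\sqrt3,-1)$ and with the counterclockwise direction $(1,-\sqrt3)$. Hence, as $\xi$ increases, the triangle grows and turns counterclockwise, while the normal turns clockwise. The growth increases the relative violation of the links, so by \eqref{eq:example} it turns the displacement further counterclockwise. All three contributions to $\theta'(0)$ are positive.

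The partial derivatives of $F$ are therefore positive with sum less than $1$. Each sweep reduces $\max_i|\xi_i|$ by a fixed factor near $0$, and the cyclic method converges linearly to the infeasible orbit from a whole neighbourhood of $p$. On the same instance, one may keep the same sequence of links and let a fair coin choose the moving endpoint of each sensor link. By Theorem~\ref{thm:random}, the iterates then converge almost surely to a solution from every initial point.

\section{Conclusion}\label{sec:conclusion}

Assigning each link to both of its endpoints does not by itself make frozen-set methods correct. In dimension at least two, the simultaneous method, and the randomized sequential method with $\lambda\leq1$, solve every consistent network problem exactly when their weights satisfy detailed balance. The bound $\lambda\leq1$ cannot be improved. On networks with seven mutually linked sensors, every cyclic order with a constant relaxation parameter fails on some instance.

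Several questions remain open. Theorem~\ref{thm:sharp}(a) uses half-spaces, and we do not know whether unbalanced coins can prevent almost sure convergence on a strictly consistent range instance. We do not claim that the number seven is optimal, or that the rate $O(1/\sqrt K)$ for full projections is. We have also not treated random reshuffling of the moves, or Bregman projections in place of metric ones.

\begin{thebibliography}{99}

\bibitem{AC} Aharoni, R., Censor, Y.: Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. \textit{Linear Algebra and its Applications} \textbf{120}, 165--175 (1989)

\bibitem{CD} Censor, Y., Dey, S.: Multi-split multiple-sets implicit convex feasibility seeking as split inverse problems. arXiv:2610.39991 (2026)

\bibitem{CGLS} Censor, Y., Gibali, A., Lenzen, F., Schn\"orr, C.: The implicit convex feasibility problem and its application to adaptive image denoising. \textit{Journal of Computational Mathematics} \textbf{34}, 610--625 (2016)

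\bibitem{CP} Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \textit{SIAM Journal on Optimization} \textbf{25}, 1221--1248 (2015)

\bibitem{DGR} Dey, S., Gibali, A., Reich, S.: A unified Bregman projection framework for solving multi-split multiple-set implicit convex feasibility problems. arXiv:2611.28431 (2026)

\bibitem{Durrett} Durrett, R.: \textit{Probability: Theory and Examples} (Fifth Edition). Cambridge University Press (2019)

\bibitem{EKN} Elsner, L., Koltracht, I., Neumann, M.: Convergence of sequential and asynchronous nonlinear paracontractions. \textit{Numerische Mathematik} \textbf{62}, 305--319 (1992)

\bibitem{FZ} Fagnani, F., Zampieri, S.: Randomized consensus algorithms over large scale networks. \textit{IEEE Journal on Selected Areas in Communications} \textbf{26}, 634--649 (2008)

\bibitem{GTSC} Gholami, M.R., Tetruashvili, L., Str\"om, E.G., Censor, Y.: Cooperative wireless sensor network positioning via implicit convex feasibility. \textit{IEEE Transactions on Signal Processing} \textbf{61}, 5830--5840 (2013)

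\bibitem{GWSR} Gholami, M.R., Wymeersch, H., Str\"om, E.G., Rydstr\"om, M.: Wireless network positioning as a convex feasibility problem. \textit{EURASIP Journal on Wireless Communications and Networking} \textbf{2011}, Article no. 161 (2011)

\bibitem{HJ} Horn, R.A., Johnson, C.R.: \textit{Matrix Analysis} (Second Edition). Cambridge University Press (2013)

\bibitem{Kelly} Kelly, F.P.: \textit{Reversibility and Stochastic Networks}. Wiley, Chichester (1979)

\bibitem{LRS} Lorenz, D.A., Rose, S., Sch\"opfer, F.: The randomized Kaczmarz method with mismatched adjoint. \textit{BIT Numerical Mathematics} \textbf{58}, 1079--1098 (2018)

\bibitem{MRV} Menshikov, M., Rybnikov, K., Volkov, S.: Loss of tension in an infinite membrane with holes distributed by Poisson law. arXiv:math/9909187 (1999)

\bibitem{RHRL} Razaviyayn, M., Hong, M., Reyhanian, N., Luo, Z.-Q.: A linearly convergent doubly stochastic Gauss--Seidel algorithm for solving linear equations and a certain class of over-parameterized optimization problems. \textit{Mathematical Programming} \textbf{176}, 465--496 (2019)

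\bibitem{ST} Sidorenko, G., Thunberg, J.: Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341 (2026)

\bibitem{SXG} Soares, C., Xavier, J., Gomes, J.: Simple and fast convex relaxation method for cooperative localization in sensor networks using range measurements. \textit{IEEE Transactions on Signal Processing} \textbf{63}, 4532--4543 (2015)

\bibitem{TZDS} Theran, L., Zelazo, D., Dewar, S., Schulze, B.: Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing. arXiv:2609.13423 (2026)

\end{thebibliography}
\end{document}
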